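# A nearly linear time approximation algorithm for Leontief Fisher markets, and a linear programming barrier on trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garg, Jain, Talwar and Vazirani computed the Fisher equilibrium of Kelly's bandwidth market on a tree with one source in strongly polynomial time. They showed that a second source can make the equilibrium irrational, and asked for approximation algorithms. We give one for every Fisher market with Leontief utilities, and hence for every network with fixed routes and any number of sources. It finds prices at which no good is oversold and at most an $\varepsilon$ fraction of *each* positively priced good is unsold. It uses $O(N\varepsilon^{-1}\log^4(N/\varepsilon))$ arithmetic operations, comparisons and square roots, whatever the numerical data. Here $N$ is the number of nonzero utility coefficients, which in a network is the total length of the routes.

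High accuracy is a different problem, already on trees. We reduce linear programming in linear time to the market on an undirected tree of height two with unit budgets and capacities at most three. We also prove a dichotomy for contraction-closed classes of trees. If the number of vertices of degree at least three is bounded, the market can be solved in almost linear randomized time, up to factors polylogarithmic in $1/\varepsilon$ and the integer data. Otherwise such an algorithm exists if and only if one exists for general linear programming.

*Keywords:* Fisher equilibrium; Leontief utilities; Proportional fairness; Nearly linear time algorithm; Scaling; Linear programming

## 1. Motivation

In the rate control model of Kelly, Maulloo and Tan [22], each user of a network has a route and a budget, and each link charges a price per unit of flow. The proportionally fair rates are those that users buy when the prices clear the market. A user needs all the links of her route together, so the links are complements. Methods that rely on gross substitutability do not apply.

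Garg, Jain, Talwar and Vazirani [15] solved this market exactly on a tree whose routes all start at the root. Their running time does not depend on the budgets or capacities. They ended with a three-node example in which two sources force irrational prices, and asked how to approximate such equilibria. We study how much of their result survives with many sources. The answer depends on the accuracy required.

At moderate accuracy, neither the tree nor the single source is needed. Every Leontief market can be cleared good by good, to within a factor $1-\varepsilon$, in a number of operations that is nearly linear in $N/\varepsilon$ and independent of the numerical data (Theorem 1). If a logarithmic dependence on the spread of the budgets is allowed, a decentralized bidding process suffices (Theorem 2).

At high accuracy, the tree gives no advantage. The equilibrium prices of a tree of height two can encode any system of linear inequalities (Theorem 3). Among contraction-closed classes of trees, this difficulty arises whenever the number of branching vertices is unbounded. The remaining classes reduce to minimum cost flow (Theorem 4).

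## 2. Outline

Section 3 defines exact and approximate equilibria, and Section 4 reviews earlier work. Section 5 fixes the problem and the model of computation. Section 6 introduces the convex program behind the algorithm. Sections 7 and 8 present and analyze the algorithm. Section 9 contains the results on trees, and Section 10 lists open questions.

## 3. Market equilibrium

### 3.1. Fisher equilibrium

There are $n$ goods with supplies $c_j>0$ and $k$ buyers with budgets $m_i>0$. Buyer $i$ has a nonzero vector $a_i\ge 0$ and needs $a_{ij}$ units of each good $j$ per unit of utility. We call her utility her *flow*. At prices $p\ge0$ with $a_i\cdot p>0$ for all $i$, the optimal flows and the resulting *loads* are
$$f_i(p)=\frac{m_i}{a_i\cdot p},\qquad \ell_j(p)=\sum_i a_{ij}f_i(p).$$
The prices form an *equilibrium* if $\ell_j(p)\le c_j$ for all $j$, with equality when $p_j>0$. Equilibria exist, and the equilibrium flows are unique. They maximize the Eisenberg–Gale objective $\sum_i m_i\ln f_i$ under the supply constraints [7,15].

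### 3.2. Approximate equilibrium

**Definition 1.** Prices $p$ form an *$\varepsilon$-equilibrium* if $\ell_j(p)\le c_j$ for all $j$, and $\ell_j(p)\ge(1-\varepsilon)c_j$ whenever $p_j>0$.

Thus $p$ is an exact equilibrium after each supply is reduced by at most an $\varepsilon$ fraction. This asks for more than approximating the objective to within $\varepsilon\sum_i m_i$. The latter allows a poor buyer to be charged heavily for a link that is almost idle. Definition 1 does not, however, require each flow to be close to its exact equilibrium value.

## 4. Literature related to the problem

The relevant work falls into three groups.

The first concerns exact algorithms. Jain and Vazirani [21] extended [15] to general networks with one source. Chakrabarty, Devanur and Vazirani [3] treated Eisenberg–Gale markets with two agents. Strongly polynomial algorithms are known for linear Fisher markets [24,27] and for multicommodity flow with convex quadratic costs [10]. All these problems have rational solutions.

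The second concerns approximation. Garg and Kapoor [17] gave an auction for linear utilities. Leontief markets can be solved in polynomial time by convex programming [7], and there are many first-order and distributed methods [5,6,8,12,13]. For Leontief utilities, these methods bound the error in a primal or dual objective. Deducing Definition 1 directly from such a bound requires an error below the smallest budget, which costs a factor polynomial in $\sum_i m_i/\min_i m_i$. To our knowledge, no nearly linear bound independent of the data was known for Definition 1.

Our subroutine is proportional response for complementary CES utilities, whose linear convergence is due to Cheung, Cole and Tao [6]. We need a version with price floors and fixed costs, and prove it by the argument of Csiszár and Tusnády [9]. Theorem 2 is a short step from there. The main work in Theorem 1 is to remove the dependence on the data. Letting each item take part in only a few scales is a familiar idea in matching [14]. Here, though, later buyers can push earlier prices both up and down.

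The third group shows that special problems are as hard as linear programming. Examples are two-commodity flow [20,28], three-way transportation [11], and several LP relaxations [25]; see also [23] on packing programs. Our decomposition of a linear system into elementary equations follows these papers. The new step is to realize those equations on a tree, where there is no choice of routes. For multicommodity flow on trees, the integral problem was known to be NP-hard [16].

## 5. Problem statement

Given a market and $0<\varepsilon\le1/2$, we seek an $\varepsilon$-equilibrium. We discard goods that nobody wants. The number $N$ of nonzero $a_{ij}$ is then at least $\max(n,k)$.

In a *tree market*, the goods are the edges of an undirected tree and the supplies are their capacities. Each buyer is a source–sink pair, with $a_{ij}=1$ on the path joining the pair and $a_{ij}=0$ elsewhere. Such a market has a description of size $O(n+k)$, although $N$ can be larger.

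In Sections 6–8, an *operation* is an addition, subtraction, multiplication, division, comparison or square root of real numbers. In those sections we change units so that
$$c_j=1\ \text{ for all } j,\qquad \max_j a_{ij}=1\ \text{ for all } i,$$
and we put
$$Z=1000N/\varepsilon,\qquad \gamma=\varepsilon/10 .$$
We write $u=e^{\pm t}v$ for $e^{-t}v\le u\le e^tv$. It suffices to find prices $P$ with
$$\ell_j(P)\le e^{4\gamma}\ \text{ for all } j,\qquad \ell_j(P)\ge e^{-4\gamma}\ \text{ if } P_j>0. \tag{1}$$
Indeed, $e^{4\gamma}\le1+5\gamma\le e^{5\gamma}$, so $(1+5\gamma)P$ is then an $\varepsilon$-equilibrium.

We often use the convex function $\psi(z)=z-1-\ln z$. It decreases to $\psi(1)=0$ and then increases. Also,
$$\psi(z)\le 1/4\quad\Longrightarrow\quad|\ln z|\le2\sqrt{\psi(z)}. \tag{2}$$

## 6. Convex program and equilibrium

We give the buyers a slight willingness to substitute. A *smoothed market* consists of a subset of the buyers with fixed costs $d_i\ge0$, a subset of the goods with supplies $r_j\in(0,1]$, a price floor $\mu>0$, and a parameter $\eta\in(0,1/2]$. Let $\alpha=1-\eta$. For positive prices define unit costs, demands and bids by
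$$q_i(p)=d_i+\sum_j a_{ij}p_j\Big(\frac{m_i}{p_j}\Big)^{\eta},\qquad x_{ij}(p)=a_{ij}\Big(\frac{m_i}{p_j}\Big)^{\eta}\frac{m_i}{q_i(p)},\qquad b_{ij}(p)=p_jx_{ij}(p).$$
We require $q_i>0$. Write $x_j=\sum_ix_{ij}$ and $b_j=\sum_ib_{ij}$, and note that $\sum_jb_{ij}\le m_i$.

The function $G(p)=-\alpha^{-1}\sum_im_i\ln q_i(p)$ is convex because each $q_i$ is concave, and $\partial G/\partial p_j=-x_j$. Consider the program
$$\text{minimize }\ \sum_jr_jp_j+G(p)\qquad\text{subject to }\ p_j\ge\mu\ \text{ for all } j. \tag{3}$$
Its objective is coercive, so it has a minimizer $p^*$. The optimality conditions say that $x_j(p^*)\le r_j$, with equality if $p_j^*>\mu$. Equivalently,
$$p_j^*=\max\{\mu,\ b_j(p^*)/r_j\}. \tag{4}$$

**Lemma 1.** For all positive price vectors $p,p'$,
$$\sum_j\big(x_j(p)-x_j(p')\big)(p_j'-p_j)\ \ge\ \sum_im_i\,\psi\Big(\frac{q_i(p)}{q_i(p')}\Big)+\frac\eta8\sum_{j:\,p_j'\ge2p_j}b_j(p').$$

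**Proof.** By convexity, the left side is at least $G(p)-G(p')+\sum_jx_j(p')(p_j-p_j')$. Put $z_j=p_j/p_j'$. We have
$$\sum_im_i\Big(\frac{q_i(p)}{q_i(p')}-1\Big)=\sum_jb_j(p')(z_j^\alpha-1).$$
Hence the lower bound equals
$$\frac1\alpha\sum_im_i\,\psi\Big(\frac{q_i(p)}{q_i(p')}\Big)+\sum_jb_j(p')\int_{z_j}^1(s^{-\eta}-1)\,ds .$$
Each integral is nonnegative. Since $s^{-\eta}-1\ge\eta(1-s)$, it is at least $\eta/8$ when $z_j\le1/2$. ∎

## 7. The algorithm

The algorithm runs in phases and lowers a money scale $\mu$. A buyer is first *waiting*, then *active*, and finally *retired*. She becomes active when $\mu$ reaches her budget. She retires when $\mu$ is far below it, and her bundle is then removed from the supply.

A good is *open* until its price is far above $\mu$. It is then *closed*: its price is fixed, and its supply constraint is never examined again. Each phase solves the smoothed market of the active buyers and open goods.

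Set $R=Z^{14}$, $\xi=1/R$ and $\delta=Z^{-4}$. Let $\eta$ be the largest power of $1/2$ with $R^\eta\le1+\gamma$. Then
$$1/\eta\le 3\gamma^{-1}\ln R\le Z^2,$$
and an $\eta$-th power costs $\log_2(1/\eta)$ square roots.

**Algorithm 1 (Approximate equilibrium)**

1. Make all buyers waiting and all goods open. Set $r_j\leftarrow1$, $P_j\leftarrow0$ and $\mu\leftarrow\max_im_i$.
2. While some buyer is not retired, run the following phase.
   - (a) If no buyer is active, set $\mu\leftarrow\min\{\mu,\text{ largest waiting budget}\}$.
   - (b) Activate every waiting buyer with $m_i\ge\mu$, and set $d_i\leftarrow\sum_{j\text{ closed}}a_{ij}P_j$ for her.
   - (c) Run **bid** on the active buyers and open goods, obtaining prices $p$ and demands $x_{ij}$.
   - (d) Set $\mu\leftarrow\mu/2$.
   - (e) Close every open good with $p_j\ge Z^4\mu$. For each such good set $P_j\leftarrow p_j$, and add $a_{ij}p_j(m_i/p_j)^\eta$ to $d_i$ for every active $i$.
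   - (f) Retire every active buyer with $m_i\ge Z^9\mu$. For each open good set $r_j\leftarrow\max\{\delta,\ r_j-X_j\}$, where $X_j$ is the sum of $x_{ij}$ over these buyers.
3. Return $(1+5\gamma)P$.

The *scale* of a phase is the value of $\mu$ in step (c). The following invariants are immediate from the description.

**I1.** In a phase of scale $\mu$, active buyers have $\mu\le m_i<Z^9\mu$. Newly activated buyers have $m_i<2\mu$, and those still waiting have $m_i<\mu$.

**I2.** Every open good has $\delta\le r_j\le1$.

**I3.** Step (e) changes neither an active buyer's unit cost at $p$ nor her demand for the goods that stay open.

### 7.1. Subroutine **bid**

**Definition 2.** Prices $p\ge\mu$ form a *$\xi$-solution* of a smoothed market if $x_j(p)\le r_j+\xi$ for all $j$, and $x_j(p)\ge r_j-\xi$ whenever $p_j>2\mu$.

**Algorithm 2 (bid)**

1. Set every price to $\mu$.
2. Until $p$ is a $\xi$-solution, run a *round*: set $p_j\leftarrow\max\{\mu,\ b_j(p)/r_j\}$ for all $j$ simultaneously.

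A good that no active buyer wants stays at price $\mu$ and need not be touched.

By I1 and I2, the active budgets sum to at most $R\mu r_j$ for every open $j$. So all open prices, like all active budgets, lie in $[\mu,R\mu]$. This gives a fourth invariant.

**I4.** For active $i$ and open $j$, we have $(m_i/p_j)^\eta=e^{\pm\gamma}$. Consequently $q_i=e^{\pm\gamma}\,a_i\cdot p$, where closed goods are included at their prices $P_j$.

**Theorem 1.** Algorithm 1 computes an $\varepsilon$-equilibrium of any Leontief Fisher market in $O(N\varepsilon^{-1}\log^4(N/\varepsilon))$ operations.

The subroutine can also be used alone. In each round a buyer needs only the prices of her own goods, and a seller needs only the total bid that he receives.

**Theorem 2.** Let $U=\max_im_i/\min_im_i$. With suitable common parameters $\mu$ and $\eta$, running $O(\varepsilon^{-1}\log^2(NU/\varepsilon))$ rounds of **bid**, followed by a local adjustment of each price, gives an $\varepsilon$-equilibrium. On a tree market this takes $O((n+k)\varepsilon^{-1}\log^3(NU/\varepsilon))$ operations.

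## 8. Analysis

### 8.1. Convergence of the subroutine

**Lemma 2.** Let $R\ge2$ and $0<\xi\le1$. Suppose a smoothed market has $m_i\ge\mu$ for all $i$ and $\sum_im_i\le R\mu r_j$ for all $j$. Then after $O(\eta^{-1}\log(R/(\eta\xi)))$ rounds, every iterate of **bid** is a $\xi$-solution.

**Proof.** Discard unwanted goods, and mark quantities at $p^*$ with a star. All iterates and $p^*$ have coordinates in $[\mu,R\mu]$. Put
$$z_j=p_j/p_j^*,\qquad E(p)=\sum_jb_j^*\,\psi(z_j).$$
If some $d_i>0$, treat the fixed costs as an extra good $0$ with $z_0=1$ and $b_{i0}=m_id_i/q_i$. The bids of buyer $i$ then sum to $m_i$, and
$$b_{ij}=b_{ij}^*\,z_j^\alpha\,q_i^*/q_i. \tag{5}$$
Concavity of the logarithm, followed by convexity of $G$, gives
$$\sum_jb_j^*\ln\frac{b_j}{b_j^*}\ \ge\ \alpha\sum_jb_j^*\ln z_j+\alpha\big(G(p)-G(p^*)\big)\ \ge\ \alpha\sum_jb_j^*(\ln z_j-z_j+1)=-\alpha E(p).$$
Since $\sum_jb_j=\sum_jb_j^*$, this says that $\sum_jb_j^*\psi(b_j/b_j^*)\le\alpha E(p)$. By (4), the next value $z_j^+$ of $z_j$ lies between $1$ and $b_j/b_j^*$. So each round multiplies $E$ by at most $\alpha$. Initially $E\le R\mu\ln R$.

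Next, $q_i/q_i^*=\sum_j(b_{ij}^*/m_i)z_j^\alpha$. Convexity of $\psi$ and the inequality $\psi(z^\alpha)\le\psi(z)$ give $m_i\psi(q_i/q_i^*)\le E(p)$. By (2), after $O(\eta^{-1}\log(R/(\eta\xi)))$ rounds we have $|\ln(q_i/q_i^*)|\le\eta\xi/8$ for all $i$, and this persists.

From then on, (5) gives $|\ln z_j^+|\le\alpha|\ln z_j|+\eta\xi/8$. After a further number of rounds of the same order, $|\ln z_j|\le\xi/4$ for all $j$. Then $x_j=e^{\pm\xi/2}x_j^*$, and so $|x_j-x_j^*|\le\xi$. Finally, $p_j>2\mu$ implies $p_j^*>\mu$, and hence $x_j^*=r_j$. ∎

### 8.2. From one phase to the next

The next lemma shows that a phase disturbs the market by an amount of money of order $N\mu$, although the active buyers may hold far more.

**Lemma 3.** Consider a phase of scale $\mu$, with resulting prices $p'$ and unit costs $q_i'$.

(a) If buyer $i$ is active in this phase and was active in the preceding one with unit cost $q_i$, then $m_i\psi(q_i/q_i')\le7N\mu$.

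(b) Every open good has $p_j'\le Z^7\mu$.

**Proof.** Let $C$ be the set of buyers active in both phases. The other active buyers are new, and hold at most $2k\mu$ in total. By Definition 2 and I2,
$$p_j'>2\mu\quad\Longrightarrow\quad b_j(p')\ge\delta p_j'/2. \tag{6}$$
If $C$ is empty, (a) is vacuous and (6) proves (b).

Otherwise the preceding phase had scale $2\mu$. Let $p$ be its prices on the goods still open, so that $2\mu\le p_j<Z^4\mu$. Let $r_j'$ be the current supplies, and let $x_j^C$ be the demand of $C$. By I3 and step (f),
$$x_j^C(p)\le r_j'+\xi,\qquad\text{and}\qquad x_j^C(p)\ge r_j'-\delta-\xi\ \text{ if } p_j>4\mu .$$
We bound $T_j=(x_j^C(p)-x_j^C(p'))(p_j'-p_j)$ in three cases.

- If $p_j'>p_j$, then $p_j'>2\mu$, so total demand at $p'$ is at least $r_j'-\xi$. Hence $T_j$ is at most the new buyers' bids on $j$ plus $2\xi p_j'$, and $2\xi p_j'\le2\mu$.
- If $p_j'\le p_j$ and $p_j>4\mu$, then $T_j\le(\delta+2\xi)p_j\le2\mu$.
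- If $p_j'\le p_j\le4\mu$, then $T_j\le(1+\xi)4\mu\le5\mu$.

Thus $\sum_jT_j\le2k\mu+5n\mu\le7N\mu$. Lemma 1, applied to the buyers in $C$, gives (a).

For (b), we may assume $p_j'\ge2p_j$. Lemma 1 then bounds the bids of $C$ on $j$ by $56N\mu/\eta$. Hence $b_j(p')\le58N\mu/\eta\le Z^3\mu/2$, and (6) gives $p_j'\le Z^7\mu$. ∎

For a good $j$ that is eventually closed, let $\mu_j$ be the value of $\mu$ when it closes. Then $P_j\ge Z^4\mu_j$, and its last open phase has scale $2\mu_j$. Call buyer $i$ *rich for $j$* if $m_i\ge Z^3\mu_j$. By I1, such a buyer is active or already retired in that phase.

Write $\varphi_i=m_i/q_i$ for a buyer's flow in a phase, and $\bar\varphi_i$ for her flow in her last active phase.

**Lemma 4.** If $i$ is rich for $j$ and is active with flow $\varphi_i$ in the last open phase of $j$, then $\bar\varphi_i=e^{\pm1/Z}\varphi_i$.

**Proof.** Number the later phases $t=0,1,\dots$. Phase $t$ has scale at most $2^{-t}\mu_j$. Since $7N\le Z/100$, Lemma 3(a) and (2) show that it changes $\ln\varphi_i$ by at most $2^{-t/2}/(5Z)$. These changes sum to less than $1/Z$. ∎

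### 8.3. The final prices

**Lemma 5.** Every buyer has $a_i\cdot P>0$ and $f_i(P)=e^{\pm(\gamma+1/Z)}\bar\varphi_i$.

**Proof.** We first show that $\bar\varphi_i\le2$. Choose $j$ with $a_{ij}=1$. Whenever $i$ is active and $j$ is open, I4 gives $\varphi_i\le e^\gamma(1+\xi)$. This suffices if $j$ is open in her last phase. If $j$ closed earlier and she is rich for $j$, combine this bound with Lemma 4. If she is not rich for $j$, her last unit cost is at least $e^{-\gamma}P_j>m_i$.

Let $p$ be the prices of all goods in her last phase. By I4,
$$m_i/\bar\varphi_i=e^{\pm\gamma}\,a_i\cdot p,$$
so $a_i\cdot p\ge m_i/3$. That phase has scale at most $2m_i/Z^9$. By Lemma 3(b), every good open in it has both $p_j$ and $P_j$ at most $2m_i/Z^2$. The other goods have $p_j=P_j$. Therefore
$$|a_i\cdot P-a_i\cdot p|\le\frac{2nm_i}{Z^2}\le\frac{6n}{Z^2}\,a_i\cdot p ,$$
and $a_i\cdot P=e^{\pm1/Z}a_i\cdot p$. ∎

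**Lemma 6.** The final vector $P$ satisfies (1).

**Proof.** While $j$ is open, let $S_j$ be the sum of the amounts $X_j$ removed so far. Step (f) increases $S_j+r_j$ by $\max\{0,\delta+X_j-r_j\}\le\delta+\xi$, and leaves it unchanged if nobody retires. Hence
$$1\le S_j+r_j\le1+2k\delta. \tag{7}$$
If $j$ never closes, then $P_j=0$. By I4, Lemma 5 and (7), $\ell_j(P)\le e^{2\gamma+1/Z}S_j\le e^{4\gamma}$.

Suppose $j$ closes. In its last open phase its price exceeds twice the floor, so $|x_j-r_j|\le\xi$. By (7), in that phase
$$|S_j+x_j-1|\le1/Z .$$
Compare each buyer's contribution to $S_j+x_j$ with her contribution to $\ell_j(P)$. If she is rich for $j$, the two agree within a factor $e^{\pm3\gamma}$, by I4 and Lemmas 4 and 5. Otherwise she has not yet retired, and both contributions are at most $m_i/P_j\le1/Z$. Therefore
$$e^{-3\gamma}\Big(1-\frac{k+1}Z\Big)\le\ell_j(P)\le e^{3\gamma}\Big(1+\frac1Z\Big)+\frac kZ .$$
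Since $(k+1)/Z\le\gamma/50$, this gives (1). ∎

**Proof of Theorem 1.** Lemma 6 gives correctness. For the running time, sort the budgets once. Every phase has an active buyer, and by I1 each buyer is active in $O(\log Z)$ phases. By Lemma 2, a phase has $O(\varepsilon^{-1}\log^2Z)$ rounds. A round costs $O(\log Z)$ operations per nonzero coefficient of an active buyer, and so do the other steps of the phase. The total is $O(N\varepsilon^{-1}\log^4Z)$. ∎

**Proof of Theorem 2.** Use all buyers and goods, with $d_i=0$, $r_j=1$, $\mu=\min_im_i/Z$, $R=kUZ$ and $\xi=1/Z$. Choose $\eta$ from $R$ as in Section 7. Lemma 2 gives a $\xi$-solution $p$ within the stated number of rounds.

As in I4, $x_{ij}=e^{\pm2\gamma}a_{ij}f_i(p)$. Taking $j$ with $a_{ij}=1$ shows that $a_i\cdot p\ge m_i/2$. Obtain $P$ by replacing each price that is at most $2\mu$ by zero. This lowers $a_i\cdot p$ by at most $2n\mu\le(4n/Z)\,a_i\cdot p$. Hence $\ell_j(P)=e^{\pm3\gamma}x_j(p)$, so (1) holds, and each seller announces $(1+5\gamma)P_j$.

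On a tree with original capacities $c_j$, put $w_j=p_j^\alpha/c_j$, and let $w(i)$ be the sum of the $w_j$ on route $i$. Then $b_j=w_j\sum_{i\text{ uses }j}m_i/w(i)$. Compute the lowest common ancestors of the pairs once. All route sums then come from one pass down the tree, and all edge sums from one pass up. A round costs $O(n+k)$ operations and $n$ powers. ∎

## 9. Multiple sources and linear programming

From now on we consider tree markets in their original units, and $q_i$ denotes the total price of route $i$.

Let $K=\{y\in[0,1]^\nu: By\le h\}$, where $B$ and $h$ are integral and $B$ has no zero row. Its *size* $L$ is the number of rows and variables plus the total binary length of the nonzero entries. For row $l$ put $W_l=\|B_l\|_1+|h_l|$, and let $W=\max_lW_l$.

For exact feasibility the box loses no generality. A feasible system in nonnegative variables has a solution bounded by $2^{O(L)}$. One can therefore multiply its right side by a variable that $O(L)$ halving equations fix to a sufficiently small value.

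**Theorem 3.** In $O(L)$ time one can construct a market on a tree of height at most two, with $O(L)$ edges and buyers, unit budgets, capacities in $\{1,2,3\}$, and $\nu$ marked edges, such that the following hold.

(a) $K$ is nonempty if and only if every equilibrium flow equals $1$.

(b) If $K$ is nonempty, taking twice the prices of the marked edges maps the set of equilibrium price vectors bijectively onto $K$.

(c) If $K$ is nonempty, the same map followed by truncation at $1$ sends every $\varepsilon$-equilibrium to a point $y\in[0,1]^\nu$ with
$$B_ly\le h_l+O\big(\sqrt{\varepsilon L}\,\log L\,\log(2W)\big)\,W_l\quad\text{for all } l.$$

A *junction* is a vertex of degree at least three. An edge of very large capacity has price zero and behaves as if contracted. It is therefore natural to consider classes of trees closed under edge contraction.

Call a market algorithm *fast* if, for integer budgets and capacities at most $D$, it finds an $\varepsilon$-equilibrium in time $(n+k)^{1+o(1)}\log^{O(1)}(D/\varepsilon)$. Call a linear programming algorithm *fast* if, whenever $K$ is nonempty and $0<\lambda\le1/2$, it finds $y\in[0,1]^\nu$ with $By\le h+\lambda\mathbf 1$ in time $L^{1+o(1)}\log^{O(1)}(W/\lambda)$. Both may be randomized. Their outputs can be checked, so repetition reduces the failure probability.

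**Theorem 4.** Let $\mathcal T$ be a class of trees closed under edge contraction.

(a) If the number of junctions is bounded in $\mathcal T$, the markets on $\mathcal T$ have a fast algorithm. More generally, trees with $J$ junctions need only an additional factor $(J+1)^{O(1)}$.

(b) Otherwise, the markets on $\mathcal T$ have a fast algorithm if and only if linear programming has one.

### 9.1. Prescribing the route prices

Call $p\ge0$ *fitting* if $q_i=m_i$ for all $i$. Let $M=\sum_im_i$.

**Lemma 7.** Suppose each edge has capacity equal to the number of routes through it. Then fitting prices exist if and only if every equilibrium flow is $1$. In that case the equilibria are exactly the fitting prices, and every $\varepsilon$-equilibrium satisfies
$$\sum_i\frac{(q_i-m_i)^2}{q_i}\le2\varepsilon M. \tag{8}$$

**Proof.** Fitting prices give unit flows, which saturate every edge, so they form an equilibrium. Conversely, an equilibrium with unit flows is fitting.

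Let $p^0$ be fitting and let $p$ be an $\varepsilon$-equilibrium. Then
$$\sum_i\frac{m_i^2}{q_i}=\sum_jp_j^0\ell_j(p)\le\sum_jp_j^0c_j=M,\qquad\sum_iq_i=\sum_jp_jc_j\le\frac{\sum_jp_j\ell_j(p)}{1-\varepsilon}=\frac M{1-\varepsilon}.$$
Adding these and subtracting $2M$ gives (8). The case $\varepsilon=0$ shows that every equilibrium is fitting. ∎

### 9.2. Proof of Theorem 3

*Step 1: elementary equations.* We describe $K$ using variables in $[0,1]$ and equations of three kinds:
$$\text{(A) } s=1,\qquad\text{(B) } s+t=1,\qquad\text{(C) } 2w=1+s+t .$$
These express the constants $1$, $0$ and $1/2$, and equality of two variables. The equation $2w=1+s+s$, with a new $w$, expresses $s\le1/2$. For $s,t\le1/2$, the pair $2w=1+s+t$ and $2w=1+u+u$ defines the average $u=(s+t)/2$.

Write row $l$ as $B_ly+W_l\sigma_l=h_l$. For $y\in K$, the slack $\sigma_l$ lies in $[0,1]$. Represent each coordinate of $y$, each slack and the constant $1$ by a variable equal to half of it, bounded by $1/2$. Move negative terms to the other side of the equation. Each side is now a combination of these variables with nonnegative integer coefficients of sum at most $2W_l$. Choose $H$ with $2W_l<2^H\le4W_l$.

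We compute $2^{-H}$ times a side by averaging. Place a variable at level $t$ for each binary digit $2^t$ of its coefficient. For $t=0,\dots,H-1$, pair the items at level $t$, adding one zero if necessary, and place the averages at level $t+1$. This preserves the sum of the items weighted by $2^{\text{level}}$.

By induction, the number of items that reach level $t$ is $\lceil\Sigma_t/2^t\rceil$, where $\Sigma_t$ is the total weight initially placed at levels up to $t$. So at most one item reaches level $H$, and it is the desired value. If there is none, use the constant $0$. The number of averages is at most the number of digits plus $H$. Finally, equate the two sides.

This uses $O(L)$ equations. Every $y\in K$ extends uniquely to a solution, and every solution arises in this way.

*Step 2: bounded occurrences.* Replace each variable by a complete binary tree of variables, of positive even depth, with an equation (B) between each parent and child. Use the smallest such tree that has a separate leaf for each occurrence. The size remains $O(L)$. Each variable now occurs in at most three equations. At least one is of kind (B), so the upper bounds follow from nonnegativity.

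*Step 3: the tree.* Take a root $o$. For each variable $s$ attach a leaf to $o$, and let the price of its edge represent $s$. Mark the edges that represent the halved coordinates of $y$. Every buyer has budget $1$.

- For (A), add a buyer with route $s$–$o$.
- For (B), add a buyer with route $s$–$t$.
- For (C), add a child $v$ of $o$ with two children $v',v''$. Add buyers with routes $w$–$v$, $s$–$v'$, $t$–$v''$ and $v'$–$v''$.

In the last gadget, the first three routes cost $1$ exactly when the edges $ov$, $vv'$ and $vv''$ have prices $1-w$, $w-s$ and $w-t$. The fourth route then costs $1$ exactly when (C) holds. If (C) holds with $s,t,w\in[0,1]$, these three prices are nonnegative.

So fitting prices correspond bijectively to solutions. Give each edge a capacity equal to the number of routes through it, which is $1$, $2$ or $3$. Lemma 7 gives (a) and (b).

*Step 4: errors.* If $\varepsilon k>1$, then (c) is trivial, because no point of the box violates row $l$ by more than $W_l$. Otherwise (8) gives $|q_i-1|\le\tau:=\sqrt{8\varepsilon k}$ for all $i$.

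Each equation of Step 2 then holds within $O(\tau)$. Each equation and upper bound of Step 1 holds within $O(\tau\log L)$. Averaging does not enlarge the errors of its inputs, so $H$ levels produce an error $O(H\tau\log L)$. Multiplying by $2^{H+1}\le8W_l$ and using $\sigma_l\ge0$ gives the bound in (c). Truncation changes each coordinate by $O(\tau\log L)$, which this bound absorbs. ∎

### 9.3. Many junctions

We prove that a fast algorithm for a class $\mathcal T$ as in Theorem 4(b) gives one for linear programming.

Root a tree at a leaf, and call a junction *lowest* if there is no junction below it. A tree with at least $g^2$ junctions has either $g$ lowest junctions or $g$ junctions on one path. Hence one of these alternatives occurs in $\mathcal T$ for arbitrarily large $g$.

In the first case, keep the parent edge and two child edges of each lowest junction, and contract all other edges. Further contractions produce every tree of Step 3, so Theorem 3 applies.

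In the second case, keep the path and one edge leaving it at each junction. Further contractions produce the following tree. Its spine is $o_0,v_1,o_1,v_2,o_2,\dots$, with one pair $v_l,o_l$ for each equation of kind (C). The variable leaves hang from $o_0$, and (A) and (B) are handled as before. For the $l$-th equation $2w=1+s+t$, attach a leaf $v_l'$ to $v_l$ and a leaf $o_l'$ to $o_l$, and add five buyers.

| Route | Budget | Effect on fitting prices |
|---|---|---|
| $o_{l-1}$–$o_l$ | $1$ | the two spine edges cost $1$ together |
| $w$–$v_l$ | $l$ | $o_{l-1}v_l$ costs $1-w$, so $v_lo_l$ costs $w$ |
| $s$–$v_l'$ | $l$ | $v_lv_l'$ costs $w-s$ |
| $t$–$o_l'$ | $l+1$ | $o_lo_l'$ costs $1-t$ |
| $v_l'$–$o_l'$ | $2$ | $(w-s)+w+(1-t)=2$, which is (C) |

Again fitting prices correspond to solutions. Choose capacities as in Lemma 7. All budgets and capacities are $O(L)$. Each elementary equation is a combination of $O(L)$ route equations with bounded coefficients. So (8) and Step 4 bound the violation of every row by $(LW)^{O(1)}\sqrt\varepsilon$.

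In either case, taking $\varepsilon$ to be a sufficiently large constant power of $\lambda/(LW)$ gives a fast algorithm for linear programming.

### 9.4. Few junctions, and the converse

We first reduce any tree market to a few piecewise linear problems, using iterative refinement as in [1]. Put $Y=(n+k)D/\varepsilon$, and let $p^*$ be an equilibrium. Then $q_i^*\ge1/D$ and $\sum_jp_j^*\le kD$.

Let $\chi_i(q)=-m_i\ln q$ for $q\ge1/(2D)$, and continue it along its tangent to the left. It is convex, with slopes in $[-2D^2,0]$. For prices of either sign define
$$\Phi(p)=\sum_jc_j\max\{p_j,0\}+\sum_i\chi_i(q_i).$$

*It suffices to minimize $\Phi$ approximately.* Replacing negative prices by zero does not increase $\Phi$. For $p\ge0$, complementary slackness gives
$$\Phi(p)-\Phi(p^*)=\sum_jp_j\big(c_j-\ell_j(p^*)\big)+\sum_i\big[\chi_i(q_i)-\chi_i(q_i^*)-\chi_i'(q_i^*)(q_i-q_i^*)\big].$$
All terms are nonnegative, so $p^*$ minimizes $\Phi$. The bracket equals $m_i\psi(q_i/q_i^*)$ if $q_i\ge1/(2D)$, and is at least $\psi(1/2)$ otherwise.

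Suppose the gap is at most $\Delta=(\varepsilon/100)^2/Y$. By (2), $q_i=e^{\pm\varepsilon/50}q_i^*$. Moreover, every edge with $\ell_j(p^*)\le(1-\varepsilon/2)c_j$ has $p_j\le2\Delta/\varepsilon$. Replace all prices at most $2\Delta/\varepsilon$ by zero. Then $q_i=e^{\pm\varepsilon/20}q_i^*$, and multiplying the prices by $1+\varepsilon/10$ gives an $\varepsilon$-equilibrium.

*Refinement.* Root the tree at a leaf. Use as variables the total prices $\pi_v$ of the paths from the root, restricted to the box $[0,kD]$, which contains $\pi^*$. An edge price is a difference of two variables. A route from $s$ to $t$ costs $\pi_s+\pi_t-2\pi_v$, where $v$ is their lowest common ancestor.

Fix a small $\sigma>0$. Given a current point $\pi$ with route prices $q_i$, replace $\chi_i$ by a convex piecewise linear function $\tilde\chi_i$ that agrees with it at $q_i$. Its breakpoints are $q_i$ and $q_i\pm2^t\sigma$, for $t=0,1,\dots$ until $2^t\sigma\ge4kD$. On each bounded piece, its slope is that of $\chi_i$ at the end farther from $q_i$. The two unbounded pieces have slopes $-2D^2$ and $0$. Then $\tilde\chi_i\ge\chi_i$.

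At distance $s\ge\sigma$ from $q_i$, the farther end of the piece is at distance at most $2s$. Integrating the slopes gives, for $|u|\le4kD$,
$$\tilde\chi_i(q_i+u)\le\tfrac12\chi_i(q_i)+\tfrac12\chi_i(q_i+2u)+2D^2\sigma .$$
The resulting function $\tilde\Phi\ge\Phi$ therefore satisfies
$$\tilde\Phi\Big(\frac{\pi+\pi^*}2\Big)\le\frac{\Phi(\pi)+\Phi(\pi^*)}2+2kD^2\sigma .$$
Minimizing $\tilde\Phi$ over the box to within $\sigma$ thus halves the gap, up to an additive $Y^{O(1)}\sigma$. Rounding the slopes and the new point to multiples of $\sigma$ adds an error of the same form. Take $1/\sigma$ to be a sufficiently large integer of size $Y^{O(1)}$. Starting at $\pi=0$, we reach gap $\Delta$ in $O(\log Y)$ steps.

*The converse in (b).* Up to a constant, $\tilde\Phi$ is a sum of $O((n+k)\log Y)$ terms $w\max\{0,\Lambda(\pi)-\beta\}$. Here $w\ge0$ and $\Lambda$ is a linear form in at most three variables. Introduce one variable for each term and rescale to the unit box. The minimization becomes a linear program of size $(n+k)\log^{O(1)}Y$, with integer entries at most $Y^{O(1)}$. A fast algorithm solves it to within $\sigma$ by binary search on the objective, with $\lambda=Y^{-O(1)}$. This completes (b).

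*Proof of (a).* Enforce the box by further terms of the same form, with weights exceeding the Lipschitz constant of $\tilde\Phi$. Fix the values of $\pi$ at the $J$ junctions. The lowest common ancestor of a pair is either a junction or one of the pair. Hence every term now involves at most two free variables, with coefficients $\pm1$.

Use the doubling transformation of [19]. Introduce $y_v$ and $y_v'$ for $\pi_v$ and $-\pi_v$, and put $y_0=0$. Each form has two expressions as a difference. For example,
$$\pi_u+\pi_v=y_u-y_v'=y_v-y_u',\qquad \pi_u-\pi_v=y_u-y_v=y_v'-y_u',\qquad \pi_v=y_v-y_0=y_0-y_v' .$$
Replace each term by the average of its two versions. By convexity, $\pi_v=(y_v-y_v')/2$ is at least as good as $(y,y')$, so the minimum is unchanged.

The new problem is the dual of a minimum cost circulation problem, with an arc of capacity $w$ and cost $\beta$ for each term. A minimum cost circulation on $m$ arcs, with integer data at most $Q$ in absolute value, can be found with high probability in time $m^{1+o(1)}\log^2Q$ [4]. Optimal dual variables are shortest path distances in its residual graph. They can be found in randomized time $m\log^{O(1)}(mQ)$ [2].

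The minimum is a convex function of the $J$ fixed values. Given an evaluation oracle, the ellipsoid method minimizes a convex function over $[0,kD]^J$ to within $\sigma$ in oracle time polynomial in $J$ and $\log(kD/\sigma)$ [18]. Each refinement step therefore takes time $(n+k)^{1+o(1)}((J+1)\log Y)^{O(1)}$. This proves Theorem 4. ∎

## 10. Discussion

The algorithm of [15] is exact, and its running time does not depend on the numerical data. Theorem 1 extends the second property to approximate equilibria of all Leontief markets, with nearly linear work. Theorems 3 and 4 show that extending the first property to trees with many sources means solving general linear programs. This is so even when the equilibrium is rational and its flows are known in advance. These results are reductions, and they give no unconditional lower bound.

Three questions remain.

First, the best exponent of $1/\varepsilon$ is unknown. By Theorem 3(c), time $(n+k)^{1+o(1)}\varepsilon^{-\theta}$ on trees would solve feasible systems with polynomially bounded entries to relative accuracy $\lambda$ in time $L^{1+\theta+o(1)}\lambda^{-2\theta}$. At $\lambda=1/L$, any $\theta<1/3$ would beat the $\tilde O(L/\lambda)$ first-order bound of [26].

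Second, Theorem 1 counts the total length of the routes, while Theorem 2 depends on the spread of the budgets. On trees it may be possible to avoid both.

Third, our bidding process lowers prices as well as raising them. It therefore does not provide the ascending auction, in the style of [17], that was also asked for in [15].
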